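# Average quantile ranks: when are average quantiles quantiles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Average quantile regression (AQR) replaces conditional quantiles by a family of coherent weighted averages $\xi_\tau$. The proportion of responses below $\xi_\tau$ is then no longer $\tau$, but a function $H(\tau)$ that depends on the distribution. This paper determines which functions $H$ occur and what they reveal. Under a continuity condition on the weights, an explicit integral test characterizes the possible $H$. Under a further tightness condition, $H$ determines the distribution up to location and scale. Both conditions hold for extremiles, generalized extremiles and the truncated Cauchy risk measure, and the distribution need only be non-degenerate with a finite mean. Consequently, AQR curves are relabelled quantile curves only in location-scale models. Each of these three families agrees with the quantiles at every level for exactly one distributional type, whose tails we identify. An explicit example shows that coherence and continuity alone do not give uniqueness.

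## 1 Introduction

A regression curve is easiest to interpret when one knows what proportion of the responses lies below it. Reference charts, pollution thresholds and backtests of capital requirements are all read in this way. Quantile regression supplies the proportion by definition, but quantiles are not coherent risk measures. Coherent alternatives, such as Expected Shortfall (ES) and extremiles (Daouia et al., 2019), respond to the size of extreme observations and lose this direct interpretation.

Jiang, Jones, Yu and Wang (2025) place many such alternatives in one framework, average quantile regression (AQR). An AQR family runs from the lower tail through the mean to the upper tail, and is proposed as a quantile-like description of the whole distribution. We ask how literally this can be taken. When are AQR curves quantile curves, possibly at other levels, and which changes of level can occur?

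### 1.1 The average quantile rank

Let $Y$ be non-degenerate and integrable, with distribution function $F$ and quantile function $Q$. Given densities $J_\tau$ on $(0,1)$, its average quantiles are

$$
\xi_\tau=\xi_\tau(Q)=\int_0^1Q(s)J_\tau(s)\,ds,\qquad 0<\tau<1. \tag{1.1}
$$

We also put $\xi_0=Q(0+)$ and $\xi_1=Q(1-)$. When $\xi_\tau$ increases strictly and continuously, the equation $\xi_R=Y$ defines a random variable $R\in[0,1]$, which we call the *AQR rank*. Its distribution function, the *rank law*, is

$$
H(\tau)=P(Y\le \xi_\tau). \tag{1.2}
$$

Thus $H$ converts AQR levels into quantile levels. It depends only on the *type* of $Y$, meaning its law up to maps $y\mapsto a+cy$ with $c>0$. The ordinary rank $F(Y)$ of a continuous variable is uniform and says nothing about $F$. We show that, for the standard weights, the law of the AQR rank determines the type.

### 1.2 Converting risk levels into quantile levels

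For expectiles, the corresponding problem reduces to an ordinary differential equation. Jones (1994) showed that expectiles are quantiles of another distribution, and Yao and Tong (1996) used the conversion in location-scale regression. Koenker (1993) found the law whose expectiles equal its quantiles, and Zou (2014) treated other prescribed conversions.

For weighted averages of quantiles the equation is non-local, and less is known. The conversion for ES is the PELVE of Li and Wang (2023). It was extended to other weights by Barczy et al. (2023) and Fiori and Rosazza Gianin (2023), and studied further by Laudagé and Sass (2025). The closest work to ours is Assa et al. (2024). They ask whether a PELVE curve determines the type, show that it does not even when the curve is constant, and treat general curves numerically. For extremiles and AQR, Daouia et al. (2019) and Jiang et al. (2025, Theorem 2.2) compare $\xi_\tau$ with $Q(\tau)$ as $\tau\to1$ under tail assumptions.

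We know of no earlier existence and uniqueness theorem for a general conversion curve in any of these families. Uniqueness becomes possible here because an AQR family covers both tails.

### 1.3 The structure of the paper

Section 2 gives the correspondence between types and rank laws, followed by examples. Section 3 applies it to the comparison of AQR with quantile regression, and Section 4 concludes. All proofs are in the Appendix.

## 2 Distributions from their AQR ranks

### 2.1 Basic properties of the rank

Write $G_\tau(u)=\int_0^uJ_\tau(s)\,ds$, with $G_\tau(u)=0$ for $u\le0$. The values $J_\tau(0)$ and $J_\tau(1)$ are one-sided limits. We use the following conditions.

**C1.** (i) Each $J_\tau$ is a bounded probability density. (ii) $J_\tau(s)=J_{1-\tau}(1-s)$, and $J_\tau$ is non-increasing for $\tau\le1/2$ and non-decreasing for $\tau\ge1/2$. (iii) $G_\tau(u)$ is non-increasing in $\tau$.

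**C2.** For each $u\in(0,1)$, the map $\tau\mapsto G_\tau(u)$ is continuous and strictly decreasing from $(0,1)$ onto $(0,1)$.

**C3.** $\epsilon(L):=\sup_{\tau\ge1/2}G_\tau\{1-L/J_\tau(1)\}\to0$ as $L\to\infty$.

**Remark 2.1.** Condition C1 is that of Jiang et al. (2025). It gives $J_{1/2}=1$, so $\xi_{1/2}$ is the mean, and it makes $\xi_\tau$ non-decreasing in $\tau$. Condition C2 says that the weight moves continuously from one endpoint to the other. Condition C3 says that a weight of height $M$ has most of its mass within distance $O(1/M)$ of its endpoint. Equivalently, if $Z_\tau$ has density $J_\tau$, the variables $J_\tau(0)Z_\tau$, $\tau\le1/2$, are tight.

For $0<\tau<\tau'<1$,

$$
\xi_{\tau'}-\xi_\tau=\int_{-\infty}^{\infty}\big[G_\tau\{F(y)\}-G_{\tau'}\{F(y)\}\big]\,dy. \tag{2.1}
$$

Under C1 and C2, dominated and monotone convergence show that $\tau\mapsto\xi_\tau$ is an increasing homeomorphism from $[0,1]$ onto $[\xi_0,\xi_1]\subseteq[-\infty,\infty]$. Hence $R$ is well defined. If $Q$ and $r$ are the left-continuous quantile functions of $Y$ and $R$, then

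$$
Q(p)=\xi_{r(p)}(Q) \tag{2.2}
$$

for every $p\in(0,1)$. Conversely, if a non-constant, non-decreasing, integrable $Q$ satisfies (2.2) almost everywhere, then $r$ is the quantile function of its rank law.

Set $J_0(0)=J_1(1)=\infty$ and $J_0(1)=J_1(0)=0$. Call $Q$ *standardized* if $\int Q=0$ and $\int|Q|=1$.

**Theorem 2.1.** *Suppose that C1 and C2 hold.*

*(i) A distribution $H$ on $[0,1]$ is the rank law of a non-degenerate integrable random variable if and only if*

$$
\int_{[0,1]}J_\tau(0)\,dH(\tau)=\int_{[0,1]}J_\tau(1)\,dH(\tau)=\infty. \tag{2.3}
$$

*(ii) If C3 also holds, each such $H$ is the rank law of exactly one type.*

*(iii) If C3 also holds, let $Q_n$ and $Q$ be standardized quantile functions with rank laws $H_n$ and $H$. Then $H_n\to H$ weakly if and only if $\int_0^1|Q_n-Q|\to0$.*

The theorem allows atoms, gaps in the support and irregular tails. Its uniqueness part follows from the next result, which does not need C2 and also describes what one tail determines.

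**Theorem 2.2.** *Suppose that C1 and C3 hold. Let $r:(0,1)\to[0,1]$ be non-decreasing, and let $Q_1,Q_2$ be non-constant, non-decreasing and integrable.*

*(i) If both satisfy (2.2) throughout $(0,1)$, then $Q_2=a+cQ_1$ for some $a\in\mathbb R$ and $c>0$.*

*(ii) Suppose that both satisfy (2.2) on an interval $(p_0,1)$, $p_0>0$, on which $r>1/2$, and that $Q_1(1-)=\infty$. Then $Q_2-cQ_1$ is bounded on $(p_0,1)$ for some $c\ge0$. Moreover, $c>0$ unless $Q_2$ is constant there.*

The proof reads (2.2) as a martingale identity for the Markov chain that jumps from $p$ to a point with density $J_{r(p)}$. Coherence makes these densities monotone, which controls how far the chain overshoots a given level.

### 2.2 Regression and risk measure examples

By C1(ii), it suffices to specify the weights for $\tau\le1/2$. Below, $\alpha_\tau$ decreases continuously and strictly from $\infty$ to $0$ on $(0,1/2]$. Jiang et al. (2025) use

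$$
\alpha_\tau=\frac1{2\tau}-1,\qquad \alpha_\tau=\frac\pi2\cot(\pi\tau),\qquad \alpha_\tau=-\frac{\log(2-2\tau)}{\log(1-\tau)} .
$$

These satisfy $\alpha_\tau=A/\tau+O(1)$ with $A=1/2$, $1/2$ and $\log 2$, respectively.

#### 2.2.1 Generalized Extremile

The generalized extremile (GE) has $J_\tau(s)=(1+\alpha_\tau)(1-s)^{\alpha_\tau}$. The third choice of $\alpha_\tau$ gives the extremile. Conditions C1 and C2 follow from $G_\tau(u)=1-(1-u)^{1+\alpha_\tau}$, and C3 holds with $\epsilon(L)\le e^{-L}$. For all three choices, (2.3) becomes

$$
E\,\frac1R=E\,\frac1{1-R}=\infty. \tag{2.4}
$$

Non-degenerate types with a finite mean are therefore in one-to-one correspondence with laws on $[0,1]$ satisfying (2.4).

#### 2.2.2 Truncated Cauchy and exponential weights

Let $J_\tau(s)=\alpha_\tau k(\alpha_\tau s)/K(\alpha_\tau)$, where $K(\alpha)=\int_0^\alpha k$. The truncated Cauchy risk measure (TCRM) has $k(t)=1/(1+t^2)$. The exponential spectral risk measure has $k(t)=e^{-t}$ and $\alpha_\tau=-\log(2\tau)$.

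In both cases $J_\tau/J_{\tau'}$ is strictly decreasing for $\tau<\tau'\le1/2$, and the weight concentrates at zero as $\tau\to0$. This gives C1 and C2. For C3, note that $J_\tau(0)\le1/K(1)$ when $\alpha_\tau\le1$, while for $\alpha_\tau\ge1$,

$$
P\{J_\tau(0)Z_\tau>L\}\le \frac1{K(1)}\int_{LK(1)}^\infty k(t)\,dt .
$$

For TCRM with the three choices above, the test is again (2.4). For the exponential measure it is $E|\log R|=E|\log(1-R)|=\infty$.

#### 2.2.3 Expected Shortfall

For a continuous, strictly increasing, integrable $Q$, Assa et al. (2024) define the dual PELVE $\pi_Y$ by

$$
\frac1v\int_{1-v}^1Q(s)\,ds=Q\{1-v/\pi_Y(v)\},\qquad 0<v\le1.
$$

The weights $J_\tau(s)=\mathrm I(s<2\tau)/(2\tau)$ satisfy C1 and C3. For such $Q$, the map $\tau\mapsto F(\xi_\tau)$ is a homeomorphism of $(0,1)$, whose upper and lower halves are determined by $\pi_Y$ and $\pi_{-Y}$. Applying Theorem 2.2 with $r$ equal to its inverse gives two conclusions within this class.

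(1) Although $\pi_Y$ alone does not determine the type of $Y$, the pair $(\pi_Y,\pi_{-Y})$ does.

(2) If $\pi_{Y_1}=\pi_{Y_2}$ near zero and $Y_1$ is unbounded above, then $Q_2(p)=cQ_1(p)+O(1)$ as $p\to1$, for some $c>0$.

For these weights (2.2) is a delay differential equation, and (2) is related to decompositions of solutions such as that of Diblík (1998).

## 3 Comparing AQR with quantile regression

### 3.1 Agreement after a change of level

Let $\xi_\tau(Y|x)$ be (1.1) for the conditional law given $X=x$, and define $R$ by $\xi_R(Y|X)=Y$. Theorem 2.1(iii) of Jiang et al. (2025) implies that, in a location-scale model, the proportion of responses below each AQR curve does not depend on $x$. The converse also holds.

**Theorem 3.1.** *Suppose that C1–C3 hold and that the conditional law of $Y$ given $X$ is almost surely non-degenerate and integrable. The following are equivalent.*

*(i) For each $\tau\in(0,1)$, $P\{Y\le\xi_\tau(Y|X)\mid X\}$ is almost surely constant.*

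*(ii) $R$ is independent of $X$.*

*(iii) $Y=m(X)+\sigma(X)\varepsilon$, where $\sigma>0$ and $\varepsilon$ is independent of $X$.*

**Remark 3.1.** For continuous conditional laws with interval supports, (i) says that $\xi_\tau(Y|x)=Q_{Y|x}\{H(\tau)\}$ for a single function $H$. No interval of levels can be omitted from (i). Indeed, a continuous, strictly increasing rank law can be altered inside any compact subinterval of $(0,1)$ without affecting (2.3). The altered law belongs to a different type.

### 3.2 Agreement at the same level

Taking $H$ uniform gives the AQR version of Koenker's question. With $\gamma_E$ denoting Euler's constant and $|\theta|<1$, put

$$
\begin{aligned}
\Lambda(\theta)&=A^\theta\Gamma(1-\theta), & A_c&=e^{-\gamma_E}\approx0.561 &&\text{for GE},\\
\Lambda(\theta)&=A^\theta\sec(\pi\theta/2), & A_c&=1 &&\text{for TCRM}.
\end{aligned}
$$

**Theorem 3.2.** *Suppose that C1–C3 hold. A non-degenerate integrable law with $\xi_\tau=Q(\tau)$ for all $\tau\in(0,1)$ exists if and only if $\int_0^1J_\tau(0)\,d\tau=\infty$. Its type is then unique and symmetric, and $Q$ is continuous and strictly increasing.*

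*For GE and TCRM with $\alpha_\tau=A/\tau+O(1)$, $A>0$, this law exists and has the following behaviour as $\tau\to1$.*

*(i) If $A<A_c$, then $Q(\tau)\sim c(1-\tau)^{-\gamma}$, where $c>0$ and $\gamma$ is the unique root of $\Lambda(\gamma)=1$ in $(0,1)$.*

*(ii) If $A=A_c$, then $Q(\tau)\sim-c\log(1-\tau)$ with $c>0$.*

*(iii) If $A>A_c$, then $Q$ is bounded.*

**Table 1.** The law whose average quantiles are its quantiles.

| Family | $A$ | Tails |
|---|---|---|
| Extremile | $\log2$ | bounded support |
| GE | $1/2$ | power law, $\gamma\approx0.1317$ |
| TCRM | $1/2$ | power law, $\gamma=1/2$ |
| TCRM | $\log2$ | power law, $\gamma\approx0.287$ |
| Exponential spectral | – | no such law |

The values $0.1317$ and $1/2$ appear in Section 2.3 of Jiang et al. (2025) as the Fréchet indices at which extreme average quantiles overtake quantiles. Theorem 3.2 shows that each is the tail index of a unique type for which the two agree exactly, at every level.

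### 3.3 A family for which uniqueness fails

**Theorem 3.3.** *Let $\kappa=(1+\sqrt2)/2$. For $\tau\le1/2$, let $J_\tau$ be the density of $2^{-N}U$, where $U$ is uniform on $(0,1)$ and $N$ is an independent Poisson variable with mean $-\kappa\log(2\tau)$. Extend the family by reflection. Then C1 and C2 hold, and a continuum of distinct types satisfy $\xi_\tau=Q(\tau)$ for all $\tau\in(0,1)$.*

Letting the type vary with $x$ gives a model in which AQR and quantile regression coincide, although the model is not location-scale. Thus C3 cannot be deleted from Theorems 2.1(ii), 3.1 or 3.2.

## 4 Conclusion

For the standard continuous AQR families, the conversion from AQR levels to quantile levels carries exactly the same information as the shape of the distribution. Its only constraint is the integral test (2.3). In particular, one conversion table serves all covariate values exactly when the model is location-scale.

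Condition C3 is sufficient for uniqueness and cannot simply be removed, but we do not claim that it is necessary. Theorem 3.1 suggests checking a location-scale model by testing the independence of estimated AQR ranks and covariates. The sampling theory of such a test is not treated here.

## Appendix A. Proof of Theorem 2.2

Let $(S_n)$ be the Markov chain on $(0,1)$ that jumps from $p$ with density $J_{r(p)}$ if $0<r(p)<1$, and stays at $p$ otherwise. If $1/2\le r(p)<1$, the density is non-decreasing, so

$$
P_p(S_1>t)\ge1-t,\qquad 0<t<1. \tag{A.1}
$$

By the conditional Borel–Cantelli lemma, $\limsup S_n=1$ almost surely on the event that such states are visited infinitely often. By C1(ii), equation (2.2) is preserved when $Q(p)$ and $r(p)$ are replaced by $-Q(1-p)$ and $1-r(1-p)$. Every statement about the upper tail therefore has a lower-tail version.

### A.1 The chain in one tail

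Fix $I=(p_0,1)$, with $p_0>0$ and $1/2<r<1$ on $I$. Let $\zeta=\min\{n:S_n\le p_0\}$. Call $u:I\to[0,\infty)$ *harmonic* if

$$
u(p)=\int_Iu(s)J_{r(p)}(s)\,ds,\qquad p\in I.
$$

Then $u(S_n)\mathrm I(n<\zeta)$ is a non-negative martingale. The first lemma uses the standard correction for killed random walks; see, for example, Denisov et al. (2013).

**Lemma A.1.** *Let $Q$ be non-decreasing and integrable, satisfy (2.2) on $I$, and have $Q(p_0)=0$. Put $b=p_0^{-1}\int_0^{p_0}|Q|$. There is a harmonic $u$ with $Q\le u\le Q+b$ on $I$. If $Q(1-)=\infty$, then $\zeta<\infty$ almost surely from every $p\in I$.*

*Proof.* On $(0,p_0]$, the function $|Q|$ is non-increasing and $J_{r(p)}$ is non-decreasing. Chebyshev's integral inequality gives

$$
\int_0^{p_0}|Q|J_{r(p)}\le b\int_0^{p_0}J_{r(p)}.
$$

Conditioning on the state before exit shows that $v(p)=E_p\{|Q(S_\zeta)|;\zeta<\infty\}$ is at most $b$. Moreover,

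$$
v(p)=\int_0^{p_0}|Q|J_{r(p)}+\int_IvJ_{r(p)},\qquad
Q(p)=-\int_0^{p_0}|Q|J_{r(p)}+\int_IQJ_{r(p)}.
$$

Hence $u=Q+v$ is harmonic. Its martingale has almost surely bounded paths, while $\limsup S_n=1$ on $\{\zeta=\infty\}$. This event is therefore null if $Q(1-)=\infty$. ∎

For $p_0<x\le t<1$, let $\mu_{x,t}$ be the law with density $J_{r(x)}(s)/\{1-G_{r(x)}(t)\}$ on $(t,1)$. Put $T=\min\{n:S_n>t\}$. For $p\in(p_0,t]$, let $\nu_{p,t}$ be the law of $S_T$ under $P_p$, given $T<\zeta$. Conditioning on $S_{T-1}$ shows that $\nu_{p,t}$ is a mixture of the laws $\mu_{x,t}$.

By (A.1), $P_p(T\wedge\zeta>n)\le t^n$. For every harmonic $u$ that is bounded on $(p_0,t]$, optional stopping therefore gives

$$
u(p)=P_p(T<\zeta)\,\nu_{p,t}(u),\qquad p_0<p\le t, \tag{A.2}
$$

where $\nu(u)=\int u\,d\nu$.

Put $M(x)=J_{r(x)}(1)$, which is non-decreasing by C1(iii). Let $L\ge1$ satisfy $\epsilon(L)\le1/2$. The function $z\mapsto1-G_{r(x)}(1-z)$ is concave on $[0,\infty)$, vanishes at zero, and is at least $1/2$ at $z=L/M(x)$. If $(1-t)M(x)\le L$, it follows that $1-G_{r(x)}(t)\ge(1-t)M(x)/(2L)$. Thus

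$$
(1-t)M(x)\le L\quad\Longrightarrow\quad \mu_{x,t}\text{ has density at most }\frac{2L}{1-t}. \tag{A.3}
$$

The next lemma adapts the classical oscillation argument used with Harnack inequalities.

**Lemma A.2.** *Suppose that $\liminf_{t\to1}(1-t)M(t)<\infty$. Let $u_1,u_2$ be harmonic, with $u=u_1+u_2$ bounded on each $(p_0,t]$. Suppose that $g\le u\le Cg$ near $1$, for a constant $C$ and a positive non-decreasing function $g$. Then $u_2/u$ is constant on $I$.*

*Proof.* By (A.1), $u>0$ on $I$. Choose $L$ as above, and so large that $(1-t)M(t)\le L$ along a sequence $t\to1$. For these $t$, (A.3) shows that $\nu_{p,t}$ has a non-decreasing density bounded by $2L/(1-t)$.

Let $t'=1-(1-t)/(4L)$, and let $\eta_t$ be the uniform law on $(t',1)$. The interval $(t',1)$ has $\nu_{p,t}$-mass at most $1/2$, so $(t,t']$ has mass at least $1/2$. By monotonicity, the density is at least $1/\{2(1-t)\}$ on $(t',1)$. For $t$ sufficiently close to $1$, we obtain

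$$
\nu_{p,t}\ge\frac{\eta_t}{8L},\qquad
\nu_{p,t}(u)\le\frac{2LC}{1-t}\int_t^1g\le2LC\,\eta_t(u).
$$

By (A.2), every harmonic $w\le u$ then satisfies

$$
\frac{w(p)}{u(p)}\ge\delta\,\frac{\eta_t(w)}{\eta_t(u)},\qquad p_0<p\le t,\qquad\delta=\frac1{16L^2C}.
$$

Let $f=u_2/u$, $a_0=\inf_I f$ and $a_1=\sup_I f$. Given $p,p'\in I$, take $t$ in the sequence beyond both. Apply the inequality to $u_2-a_0u$ at $p$ and to $a_1u-u_2$ at $p'$, and add:

$$
(a_1-a_0)-\{f(p')-f(p)\}\ge\delta(a_1-a_0).
$$

The infimum of the left side over $p,p'$ is zero. Hence $a_0=a_1$. ∎

### A.2 Proof of part (ii)

Since $Q_1(1-)=\infty$, equation (2.2) forces $r<1$ on $I$. Subtract constants so that $Q_i(p_0)=0$. Let $u_i,b_i$ be given by Lemma A.1, and put $Q=Q_1+Q_2$, $u=u_1+u_2$ and $b=b_1+b_2$. We claim that $u_2/u$ is constant.

If $\liminf(1-t)M(t)<\infty$, this is Lemma A.2 with $g=Q$. Suppose instead that $(1-t)M(t)\to\infty$. For $p_0<x\le t$, harmonicity gives

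$$
\{1-G_{r(x)}(t)\}\,\mu_{x,t}(Q)\le u(x)\le Q(t)+b.
$$

For any $L\ge1$ with $\epsilon(L)\le1/2$, it follows that

$$
(1-t)M(x)\ge L\quad\Longrightarrow\quad\mu_{x,t}(Q)\le\frac{Q(t)+b}{1-\epsilon(L)}. \tag{A.4}
$$

Put $\bar Q(t)=(1-t)^{-1}\int_t^1Q$. Since $\mu_{t,t}$ has a non-decreasing density, $Q(t)\le\bar Q(t)\le\mu_{t,t}(Q)$. Taking $x=t$ in (A.4), with $L$ arbitrarily large, shows that $\bar Q(t)/Q(t)\to1$. By (A.3),

$$
(1-t)M(x)\le L\quad\Longrightarrow\quad
\mu_{x,t}(Q)-Q(t)\le2L\{\bar Q(t)-Q(t)\}=o\{Q(t)\}. \tag{A.5}
$$

Combine (A.4) and (A.5), letting first $t\to1$ and then $L\to\infty$. This gives $\sup_x\mu_{x,t}(Q)/Q(t)\to1$, and hence $\nu_{p,t}(u)/Q(t)\to1$.

The two differences $\nu_{p,t}(u_i)-Q_i(t)$ are non-negative and have sum $o\{Q(t)\}$. By (A.2),

$$
\frac{u_2(p)}{u(p)}=\frac{\nu_{p,t}(u_2)}{\nu_{p,t}(u)}=\frac{Q_2(t)}{Q(t)}+o(1),\qquad t\to1 .
$$

The left side is therefore independent of $p$, which proves the claim.

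Since $u_1$ is not identically zero, $u_2=cu_1$ for some $c\ge0$. Thus $|Q_2-cQ_1|\le b_2+cb_1$ on $I$. If $c=0$, then $0\le Q_2\le u_2=0$ on $I$. ∎

### A.3 Proof of part (i)

The sum $Q=Q_1+Q_2$ also satisfies (2.2). It suffices to find a real $c$ for which $w=Q_2-cQ$ is constant. Indeed, $Q_1$ and $Q_2$ are non-decreasing and non-constant, so such a $c$ must lie in $(0,1)$.

Because $\xi_{1/2}$ is the mean, $r>1/2$ near $1$ and $r<1/2$ near $0$. Put $p_0=\inf\{p:r(p)>1/2\}$.

Chebyshev's integral inequality gives $\int Q_i^-J_\tau\le\int Q_i^-$ for $\tau\ge1/2$, and $\int Q_i^+J_\tau\le\int Q_i^+$ for $\tau\le1/2$. Hence $E_p|Q_i(S_1)|\le|Q_i(p)|+2\int|Q_i|$. Each $Q_i(S_n)$ is therefore integrable, and by (2.2) it is a martingale.

Let $\Omega_+$ and $\Omega_-$ be the events that $r(S_n)\ge1/2$ infinitely often and that $r(S_n)\le1/2$ infinitely often. At least one occurs. On $\Omega_+$, almost surely, either the chain is absorbed in $\{r=1\}$ or $\limsup S_n=1$. Together with reflection, this gives

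$$
\limsup Q_i(S_n)=Q_i(1-)\ \text{ on }\Omega_+,\qquad
\liminf Q_i(S_n)=Q_i(0+)\ \text{ on }\Omega_-. \tag{A.6}
$$

*Case 1: $Q$ is bounded.* Choose $c$ so that $w(0+)=w(1-)$. Both martingales $Q_i(S_n)$ converge. By (A.6), the bounded martingale $w(S_n)$ tends to $w(0+)$ from every starting point. Hence $w$ is constant.

*Case 2: $Q$ is unbounded on exactly one side.* By reflection, assume that $Q(1-)=\infty$. Part (ii), applied to $Q$ and $Q_2$, gives $c$ for which $w$ is bounded. The martingales $Q_i(S_n)$ are bounded below and have finite limits. By (A.6), $\Omega_+$ is null and $w(S_n)\to w(0+)$. Again $w$ is constant.

*Case 3: $Q$ is unbounded on both sides.* Now $0<r<1$ everywhere. By Lemma A.1 and its reflection, the chain almost surely leaves each of $\{r>1/2\}$ and $\{r<1/2\}$ after every visit. Thus both $\Omega_+$ and $\Omega_-$ occur, so $\limsup S_n=1$ and $\liminf S_n=0$ almost surely.

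Part (ii) and its reflection give $c$ and $c'$ such that $w=Q_2-cQ$ is bounded near $1$ and equals $(c'-c)Q+O(1)$ near $0$. In particular, $w$ is bounded above or below, so $w(S_n)$ has a finite limit. Since $\liminf S_n=0$, this forces $c'=c$. Hence $w$ is bounded.

It remains to show that the limit is deterministic. The chain exits $(p_0,1)$ infinitely often. Each exit has a non-decreasing density on $(0,p_0)$, and so lands in $B=(p_0/2,p_0)$ with conditional probability at least $1/2$. Therefore $B$ is visited infinitely often.

From $B$, the transition density is non-increasing and bounded by $M_0=J_{r(p_0/2)}(0)$. It gives mass at most $1/2$ to $D=(0,1/(2M_0))$, and is consequently at least $1/2$ on $D$. Every Borel subset of $D$ with positive measure is thus almost surely visited infinitely often.

Let $d$ be a median of $w$ under the uniform law on $D$. Both $D\cap\{w\le d\}$ and $D\cap\{w\ge d\}$ are visited infinitely often, so $w(S_n)\to d$ from every starting point. Bounded convergence gives $w\equiv d$. ∎

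## Appendix B. Proof of Theorem 2.1

**Necessity of (2.3).** By reflection, it suffices to consider the second integral. It is infinite if $H$ has an atom at $1$. Otherwise $r<1$, so $Q(t)<Q(1-)$ and

$$
\Delta(t):=\int_t^1\{Q(s)-Q(t)\}\,ds>0,\qquad 0<t<1.
$$

For $t$ close to $1$ and $p>t$, equation (2.2) gives

$$
Q(p)-Q(t)=\int_0^1\{Q(s)-Q(t)\}J_{r(p)}(s)\,ds\le J_{r(p)}(1)\Delta(t).
$$

Integrating over $p\in(t,1)$ yields $\int_t^1J_{r(p)}(1)\,dp\ge1$. This holds for $t$ arbitrarily close to $1$, so the integral diverges.

For the converse we need compactness. A limit of quantile functions can lose part of its mean at the endpoints, as in Hill and Spruill's (1994) study of expected maxima. Condition (2.3) prevents this.

**Lemma B.1.** *Suppose that C1 and C2 hold. Let $Q_n$ be standardized, with rank laws converging weakly to a law $H$ satisfying (2.3). Then a subsequence converges in $L^1$ to a standardized $Q$ with rank law $H$.*

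*Proof.* Monotonicity and $\int Q_n^\pm=1/2$ give $Q_n^+(p)\le1/(1-p)$ and $Q_n^-(p)\le1/p$. By Helly's theorem, a subsequence converges pointwise to a non-decreasing $Q$. By Fatou's lemma, $a_\pm=1/2-\int Q^\pm\ge0$.

For each $t<1$, $Q_n^+\to Q^+$ in $L^1(0,t)$, so the missing mass $a_+$ concentrates at $1$. Similarly, $a_-$ concentrates at $0$. Therefore

$$
\xi_\tau(Q_n)\to\xi_\tau(Q)+a_+J_\tau(1)-a_-J_\tau(0),\qquad0<\tau<1. \tag{B.1}
$$

The quantile functions $r_n$ of the rank laws converge almost everywhere to the quantile function $r$ of $H$. Let $p$ be a point of convergence, and suppose that $1/2\le\tau<r(p)$. Eventually $Q_n(p)\ge\xi_\tau(Q_n)$. Since $\xi_\tau(Q)\ge\int Q=a_--a_+$ and $J_\tau(0)\le1$, (B.1) gives

$$
Q(p)\ge a_+\{J_\tau(1)-1\}.
$$

For $\tau\ge1/2$, we have $J_\tau(1)=\sup_{0<u<1}\{1-G_\tau(u)\}/(1-u)$. By C2, this increases to $J_{r(p)}(1)$ as $\tau\uparrow r(p)$, including when $r(p)=1$. Also, $J_\tau(1)\le1$ for $\tau\le1/2$. If $a_+>0$, the integrability of $Q$ would thus give $\int_0^1J_{r(p)}(1)\,dp<\infty$, contrary to (2.3). Hence $a_+=0$, and likewise $a_-=0$.

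Scheffé's lemma now gives $Q_n\to Q$ in $L^1$, so $Q$ is standardized. At each point where $r_n(p)\to r(p)$, we have $Q(p)\ge\xi_\tau(Q)$ for $\tau<r(p)$ and $Q(p)\le\xi_\tau(Q)$ for $\tau>r(p)$. Continuity in $\tau$, together with $\xi_0\le Q(p)\le\xi_1$, gives (2.2). ∎

**Sufficiency of (2.3).** Suppose first that $H$ has atoms at both $0$ and $1$, and use the chain of Appendix A for its quantile function $r$. The functions $\phi_n(p)=P_p\{r(S_n)=1\}$ increase with $n$. By induction and C1(iii), each is non-decreasing in $p$. Their limit is zero on $\{r=0\}$, is one on $\{r=1\}$, and satisfies (2.2). It is therefore a non-constant quantile function with rank law $H$.

For general $H$, apply this construction to $(1-2/n)H+(\delta_0+\delta_1)/n$, standardize, and use Lemma B.1. This proves (i).

**Parts (ii) and (iii).** Part (ii) follows from (2.2) and Theorem 2.2(i). If $H_n\to H$, Lemma B.1 and part (ii) show that every subsequence of $Q_n$ has a further subsequence converging to $Q$ in $L^1$.

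Conversely, $L^1$ convergence gives $F_n\to F$ weakly and $\xi_\tau(Q_n)\to\xi_\tau(Q)$. If $H$ is continuous at $\tau\in(0,1)$, then $F$ is continuous at $\xi_\tau(Q)$. Hence $H_n(\tau)=F_n\{\xi_\tau(Q_n)\}\to H(\tau)$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 3.1

The probability in (i) equals $P(R\le\tau\mid X)$. Considering rational $\tau$ shows that (i) and (ii) are equivalent. Statement (iii) implies (i) because the rank law depends only on the type.

Assume (ii), and put $m(x)=E(Y\mid X=x)$ and $\sigma(x)=E\{|Y-m(x)|\mid X=x\}$. The conditional laws of $\varepsilon=\{Y-m(X)\}/\sigma(X)$ are standardized and almost surely have the same rank law. By Theorem 2.1(ii), they coincide. Hence $\varepsilon$ is independent of $X$. ∎

### C.2 Proof of Theorem 3.2

Existence and uniqueness are Theorem 2.1 with $H$ uniform. Continuity and strict monotonicity follow from (2.1). The variable $-Y$ has rank $1-R$, which is also uniform, so it has the same type as $Y$. The two have equal mean absolute deviations, which proves symmetry.

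For GE and TCRM, $J_\tau(0)$ has exact order $1/\tau$, so the law exists. Use the chain with $r(p)=p$, write $P$ for its transition operator, and put $z=1-p$. Here $(1-p)M(p)$ is bounded, so Lemma A.2 is available.

With $\alpha=\alpha_z$, the integral $\int_0^1s^{-\theta}J_z(s)\,ds$ equals

$$
\frac{\Gamma(1-\theta)\Gamma(2+\alpha)}{\Gamma(2+\alpha-\theta)}\quad\text{for GE},\qquad
\frac{\alpha^\theta}{\arctan\alpha}\int_0^\alpha\frac{t^{-\theta}}{1+t^2}\,dt\quad\text{for TCRM}.
$$

These expressions, and their derivatives at $\theta=0$, give for fixed $|\theta|<1$, as $z\to0$,

$$
\begin{aligned}
P(z^{-\theta})&=\Lambda(\theta)z^{-\theta}+O(z^{1-\theta}+z),\\
P(-\log z)&=-\log z+\log(A/A_c)+O(z|\log z|).
\end{aligned} \tag{C.1}
$$

The function $\Lambda$ is strictly log-convex, with $\Lambda(0)=1$, $\Lambda'(0)=\log(A/A_c)$ and $\Lambda(1-)=\infty$.

*Parts (i) and (ii).* In case (i), the root $\gamma$ exists uniquely and $\Lambda(\gamma/2)<1$. Set $V=z^{-\gamma}$ and $W=z^{-\gamma/2}$. In case (ii), $\Lambda(-1/2)>1$. Set $V=-\log z$ and $W=1-z^{1/2}$. In both cases $W=o(V)$, and by (C.1) we may choose $p_0>1/2$ so that

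$$
|PV-V|\le W-PW\quad\text{on }I=(p_0,1).
$$

Put $V_+=V+W$ and $V_-=V-W-V(p_0)$, and let $P_If(p)=\int_IfJ_p$. Outside $I$ we have $V_-\le0\le V_+$. Therefore $P_IV_+\le V_+$ and $P_IV_-\ge V_-$ on $I$. The functions $P_I^nV_+$ decrease to a harmonic $\phi$ with $V_-\le\phi\le V_+$. In particular, $\phi\sim V$.

Normalize $Q(p_0)=0$, and let $u_1=Q+O(1)$ be the harmonic function of Lemma A.1. It is positive because $Q$ is strictly increasing. Lemma A.2, with $u_2=\phi$ and $g=(Q+V)/2$, gives $u_1=c\phi$ for some $c>0$. Hence $Q\sim cV$.

*Part (iii).* Choose $\theta\in(0,1)$ with $\Lambda(-\theta)<1$. By (C.1), $P(z^\theta)\le z^\theta$ on some interval $(p_0,1)$ with $p_0>1/2$. Optional stopping gives

$$
P_p(\zeta<\infty)\le\{(1-p)/(1-p_0)\}^\theta<1,\qquad p>p_0.
$$

By Lemma A.1, $Q(1-)<\infty$, and symmetry completes the proof. ∎

### C.3 Proof of Theorem 3.3

We sum power functions along orbits of a map. This device is familiar from the non-uniqueness of stationary measures for branching processes (Kingman, 1965).

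Put $\lambda=-\kappa\log(2\tau)$ for $\tau\le1/2$. The density $J_\tau(s)=E\{2^N\mathrm I(s<2^{-N})\}$ is non-increasing, is bounded by $e^\lambda$, and is uniform when $\lambda=0$. Moreover, $G_\tau(u)=E\min(2^Nu,1)$ increases continuously and strictly from $u$ to $1$ with $\lambda$. Thus C1 and C2 hold.

For $t<1$, define $q_t(s)=1-(2s)^{-t}$ on $(0,1/2]$, and extend it by $q_t(1-s)=-q_t(s)$. This function is increasing for $t>0$ and decreasing for $t<0$, and $\int|q_t|=|t|/(1-t)$. Put

$$
\psi(t)=\kappa(2^t-1),\qquad\rho(t)=\frac{2^{-t}}{1-t}.
$$

We have $Eq_t(U)=0$ and $Eq_t(2^{-j}U)=1-\rho(t)2^{tj}$ for $j\ge1$. Averaging over $N$ gives

$$
\int_0^1q_tJ_\tau=1-e^{-\lambda}-\rho(t)\{e^{\lambda(2^t-1)}-e^{-\lambda}\}.
$$

Writing $Pq(\tau)=\int qJ_\tau$ and using reflection for $\tau>1/2$, we obtain

$$
Pq_t=\rho(t)\,q_{\psi(t)}+\{1-\rho(t)\}\,q_{-\kappa},\qquad t\le1/2. \tag{C.2}
$$

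The map $\psi$ is increasing and strictly convex. Its fixed points are $0$ and $1/2$, and $\psi'(0)=\kappa\log2<1$.

Fix $t_0\in(0,1/2)$ and define $t_{k+1}=\psi(t_k)$ for $k\in\mathbb Z$. Then $t_k\to0$ geometrically as $k\to\infty$, and $t_k\to1/2$ as $k\to-\infty$. Let $c_k=\prod_{j\ge k}\rho(t_j)^{-1}$, so that $c_{k+1}=\rho(t_k)c_k$. Since $\rho(t)=1+O(t)$, we have $c_k\to1$ as $k\to\infty$. Since $\rho(1/2)=\sqrt2>1$, we have $c_k\to0$ geometrically as $k\to-\infty$.

Next let $v_0=-\kappa$ and $v_{k+1}=\psi(v_k)$ for $k\ge0$. This sequence increases geometrically to zero. Let $d_k=\prod_{j\ge k}\rho(v_j)^{-1}$, so that $d_{k+1}=\rho(v_k)d_k$ and $d_k\to1$. The series

$$
D_1=\sum_{k\in\mathbb Z}c_kq_{t_k},\qquad D_2=\sum_{k\ge0}d_kq_{v_k}
$$

converge absolutely, both in $L^1$ and locally uniformly. Applying (C.2) term by term and telescoping gives

$$
\begin{aligned}
PD_1&=D_1+\sum_{k\in\mathbb Z}(c_k-c_{k+1})\,q_{-\kappa}=D_1-q_{-\kappa},\\
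PD_2&=D_2-d_0q_{-\kappa}+(d_0-1)q_{-\kappa}=D_2-q_{-\kappa}.
\end{aligned}
$$

Thus $Q=D_1-D_2$ is continuous, strictly increasing and integrable, and satisfies $PQ=Q$.

Finally, for $x>0$,

$$
-\frac{d}{dx}Q(e^{-x}/2)=\sum_{k\in\mathbb Z}c_kt_ke^{t_kx}+\sum_{k\ge0}d_k|v_k|e^{v_kx}.
$$

This is the Laplace transform of a finite measure with compact support, and so determines that measure. The type of $Q$ therefore determines the set of its positive atoms, which is the orbit $\{t_k\}$. Distinct $t_0\in(\psi(1/4),1/4]$ have distinct orbits, and hence give distinct types. ∎
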